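\documentclass[a4paper,11pt,envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,tikz}
\newcommand{\SC}{\mathrm{SC}}

\begin{document}

\title{A Counting Proof of the Lower Bound on Braess's Ratio for Flows Over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Macko, Larson and Steskal proved that in the Koch--Skutella model of flows over
time, for every $n\ge3$, there is a network with $n$ nodes in which deleting one
link can reduce the maximum equilibrium latency by a factor arbitrarily close to
$n-1$. Their proof follows the equilibrium through its phases and shows that
certain queues never empty. We prove the same theorem, for the same instances
and for every Nash flow, without computing the equilibrium. We bound how long
each link into the sink must stay idle, and then count the flow that has arrived
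by one fixed time. The count also shows that every instance of their family with
at least three nodes admits Braess's paradox.
\end{abstract}

\section{Introduction}

Selfish users of a network may all be better off after one of its links is
closed. This is Braess's paradox \cite{Braess}, and the largest factor that can
be gained by closing links is called Braess's ratio. For static flows between
one source and one sink, the ratio on networks with $n$ nodes is at most
$\lfloor n/2\rfloor$ \cite{Roughgarden}, and series-parallel networks are free
of the paradox \cite{Milchtaich}.

Flows over time go back to Ford and Fulkerson \cite{FF}. Koch and Skutella
\cite{KS} studied their Nash equilibria when congestion is modeled by the queues
of Vickrey \cite{Vickrey}. Macko, Larson and Steskal \cite{MLS} showed that both
static results fail in this model, with cost measured by the maximum latency.
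Their main theorem \cite[Theorem~2]{MLS} gives instances on a series-parallel
network $M_n$ with $n$ nodes in which deleting a link gains a factor arbitrarily
close to $n-1$.

Later, Scarsini, Schr\"oder and Tomala \cite{SST} obtained the ratio $n-1$ in a
different model, with atomic players and discrete time. Chen, Deng and Wang
\cite{CDW} proved the characterization of paradox-free networks conjectured in
\cite{MLS}; they take the existence of the paradox from \cite{MLS}. Cominetti,
Correa and Olver \cite{CCO} described the steady states of Nash flows by a linear
program. That program does not determine the latency in the instances of
\cite{MLS}, where the supply equals the capacity of a minimum cut. The original
proof is the only earlier proof of the theorem that we know of.

That proof is an induction on $n$. It computes the inflow of the first link in
each phase of the equilibrium, and sums the losses of its queue over the phases.
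This shows that the queue stays long, so that the rest of the network receives a
constant supply and the induction hypothesis applies.

We will look at the sink instead. Capacities alone show that the queues grow
slowly, so the long links into the sink remain unattractive for a long time.
Whatever they fail to deliver is still in the network, and this backlog is the
delay we want. The argument needs only \emph{upper} bounds on queues. Hence it
involves no phases, no splitting ratios and no proof that a queue stays nonempty.

The instances and the deleted link are those of \cite{MLS}. So are the times at
which the long links come into use, for which we need only an inequality. The
relation between latency and delivered volume is due to Koch and Skutella
\cite{KS}, and bounding that volume by the capacity of a cut over time is an idea
of Ford and Fulkerson \cite{FF}. Our contribution is to show that one such count
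replaces the analysis of the equilibrium.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:bound} contains
the whole proof of the theorem. Section~\ref{sec:late} is a supplement. It
extends the latency bound to all late particles, as in \cite[Lemma~1]{MLS}. We do
not treat the results of \cite{MLS} on transposed networks and topological minors.

\section{The Model}
\label{sec:model}

We use the model of \cite{KS,MLS}. An \emph{instance} consists of a directed
network with a source $s$ and a sink $t$, a capacity $c_e>0$ and a free flow
transit time $\tau_e\ge0$ for each link $e$, and a supply $d>0$. The network is
empty at time $0$, and from then on flow enters at $s$ at rate $d$. Statements
about rates, derivatives and particles are meant up to null sets.

Let $\varphi_e^+,\varphi_e^-\ge0$ be the locally integrable inflow and outflow
rates of a link $e$, and let $\Phi_e^\pm(\theta)$ be their integrals over
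$[0,\theta]$. The \emph{waiting time} on $e$ is
\[
  q_e(\theta)=\frac{\Phi_e^+(\theta)-\Phi_e^-(\theta+\tau_e)}{c_e}.
\]
A feasible flow is conserved at the nodes and satisfies $\varphi_e^-\le c_e$ and
$q_e\ge0$. Moreover, $\varphi_e^-(\theta+\tau_e)=c_e$ whenever $q_e(\theta)>0$.
Thus $q_e(0)=0$ and
\begin{equation}\label{eq:queue}
  c_e\,q_e'=\varphi_e^+-c_e\qquad\text{wherever } q_e>0 .
\end{equation}
A particle that enters $e$ at time $\theta$ leaves it at time
$\theta+q_e(\theta)+\tau_e$, which is continuous and nondecreasing in $\theta$.
Integrating \eqref{eq:queue} from the last moment at which the queue was empty,
we get, for any constant $a\ge c_e$,
\begin{equation}\label{eq:stretch}
  \varphi_e^+\le a\ \text{ at all times}
  \quad\Longrightarrow\quad
  \theta+q_e(\theta)\le\frac{a}{c_e}\,\theta\ \text{ for all }\theta\ge0 .
\end{equation}
In particular, a link whose inflow never exceeds its capacity has no queue.

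Let $\ell(\theta)$ be the earliest time at which a particle starting from $s$ at
time $\theta$ can reach $t$. This function is also continuous and nondecreasing.
In a \emph{Nash flow} every particle follows a quickest path, so its
\emph{latency} is $\ell(\theta)-\theta$.\footnote{In \cite{KS,MLS} this condition
is stated link by link. In the networks below, each node other than $t$ is reached
by only one path from $s$. So their condition, applied to the last link of a
particle's path, says exactly that the particle arrives at time $\ell(\theta)$.}
All particles that start by time $\theta$ then arrive by time $\ell(\theta)$.
Writing $\Gamma(y)$ for the volume that has reached $t$ by time $y$, we obtain
\begin{equation}\label{eq:volume}
  d\,\theta\le\Gamma(\ell(\theta)).
\end{equation}

The \emph{social cost} of a Nash flow is $\sup_{\theta\ge0}(\ell(\theta)-\theta)$,
and $\SC^*(A)$ denotes the worst social cost of a Nash flow of the instance $A$.
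Nash flows exist on the acyclic networks considered here \cite{KS,CCL}, and our
bounds will hold for each of them. \emph{Braess's ratio} of $A$ is the maximum of
$\SC^*(A)/\SC^*(B)$ over the instances $B$ obtained from $A$ by deleting links.
The instance \emph{admits Braess's paradox} if this ratio exceeds $1$.

\section{Lower Bound on Braess's Ratio}
\label{sec:bound}

Fix $n\ge2$, $T>0$ and $\alpha_0>\alpha_1>\dots>\alpha_{n-1}>0$. The instance
$A_n$ of \cite{MLS} has supply $d=\alpha_0$. Its network $M_n$, shown in
Fig.~\ref{fig:Mn}, has nodes $s=v_1,v_2,\dots,v_n=t$ and two links leaving each
$v_k$ with $k<n$:
\begin{itemize}
\item a short link $e_k$ to $v_{k+1}$, with transit time $0$ and capacity
  $\alpha_k$;
\item a long link $f_k$ to $t$, with transit time $T$ and capacity
  $\alpha_{k-1}-\alpha_k$, except that $f_{n-1}$ has capacity $\alpha_{n-2}$.
\end{itemize}
Let $B_n$ be $A_n$ with the link $e_{n-1}$ deleted. In both instances, flow
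reaches a node $v_k\ne t$ at rate at most $\alpha_{k-1}$, since this is either
the supply or the capacity of the only link into $v_k$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,dot/.style={circle,fill,inner sep=1.5pt}]
\node[dot,label=below:{$s=v_1$}] (a) at (0,0) {};
\node[dot,label=below:{$v_2$}] (b) at (2,0) {};
\node[dot,label=below:{$v_3$}] (c) at (4,0) {};
\node[dot,label=below:{$v_{n-1}$}] (m) at (6,0) {};
\node[dot,label=below:{$v_n=t$}] (t) at (9,0) {};
\draw[->] (a) -- node[below] {$e_1$} (b);
\draw[->] (b) -- node[below] {$e_2$} (c);
\draw[->,dotted] (c) -- (m);
\draw[->] (m) -- node[below] {$e_{n-1}$} (t);
\draw[->] (a) to[bend left=70] node[above left,pos=.15] {$f_1$} (t);
\draw[->] (b) to[bend left=62] node[above left,pos=.15] {$f_2$} (t);
\draw[->] (c) to[bend left=54] node[above left,pos=.15] {$f_3$} (t);
\draw[->] (m) to[bend left=30] node[above,pos=.2] {$f_{n-1}$} (t);
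\end{tikzpicture}
\caption{The network $M_n$ of Macko, Larson and Steskal.}
\label{fig:Mn}
\end{figure}

To see what to expect, suppose that all $\alpha$'s are close to $1$ and that the
gaps $\alpha_{k-1}-\alpha_k$ decrease rapidly. To keep up with the supply, each
$f_k$ should deliver flow at a rate equal to its gap. But it stays idle for about
$T/(\alpha_{k-1}-\alpha_k)$ units of time. So each of the $n-1$ long links leaves
a backlog of about $T$. To make this precise, put
\[
  T_k=\frac{\alpha_{k-1}\,T}{\alpha_{k-1}-\alpha_{n-1}}\quad(1\le k<n),
  \qquad
  L=\frac1{\alpha_0}\sum_{k=1}^{n-1}(\alpha_{k-1}-\alpha_k)\,T_k ,
\]
and note that $T_1<T_2<\dots<T_{n-1}$.

\begin{lemma}\label{lem:A}
Every Nash flow of $A_n$ has social cost at least $L$.
\end{lemma}

\begin{proof}
We first show that $f_k$ delivers nothing before time $T_k$. By
\eqref{eq:stretch}, a particle that enters $e_i$ at time $x$ leaves it by time
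$x\,\alpha_{i-1}/\alpha_i$. These factors telescope, so a particle that is at
$v_k$ at time $x$ can reach $t$ along the short links by time
$x\,\alpha_{k-1}/\alpha_{n-1}$. If it chooses $f_k$ and arrives at time $z$, then
$x\le z-T$, and the Nash condition gives
\[
  z\le\frac{\alpha_{k-1}}{\alpha_{n-1}}\,(z-T),
  \qquad\text{that is,}\qquad z\ge T_k .
\]

Now let $y=T_{n-1}$. As $\ell$ is continuous and unbounded and $\ell(0)=0$, there
is a $\theta$ with $\ell(\theta)=y$. By time $y$, the link $e_{n-1}$ has delivered
at most $\alpha_{n-1}y$, and each $f_k$ has delivered at most
$(\alpha_{k-1}-\alpha_k)(y-T_k)$. For $k<n-1$ this is the capacity bound, and for
$k=n-1$ it holds because $f_{n-1}$ has delivered nothing. By \eqref{eq:volume},
\begin{equation}\label{eq:count}
  \alpha_0\,\theta\le\Gamma(y)
  \le\alpha_{n-1}\,y+\sum_{k=1}^{n-1}(\alpha_{k-1}-\alpha_k)(y-T_k)
  =\alpha_0\,(y-L).
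\end{equation}
Hence $\ell(\theta)-\theta=y-\theta\ge L$.\qed
\end{proof}

The other half of the theorem is the observation of \cite{MLS} that no queue
forms once $e_{n-1}$ is deleted; see also \cite{KS} on networks whose paths all
have the same free flow transit time. We include a proof.

\begin{lemma}\label{lem:B}
Every Nash flow of $B_n$ has social cost $T$.
\end{lemma}

\begin{proof}
Every path to $t$ has free flow transit time $T$, so it suffices to show that
there are no queues. Otherwise, let $v_k$ be the last node with an outgoing link
that ever has a queue. Then $k<n-1$, because the inflow of $f_{n-1}$ never exceeds
its capacity. A particle that enters $e\in\{e_k,f_k\}$ at time $\theta$ needs
exactly $q_e(\theta)+T$ to reach $t$. So $e$ receives flow only when $q_e$ equals
$m=\min\{q_{e_k},q_{f_k}\}$. Summing over these two links and using
\eqref{eq:queue}, we get
\[
  \Big(\frac12\sum_e c_e\,q_e^2\Big)'
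  =\sum_e q_e\,(\varphi_e^+-c_e)
  \le m\sum_e(\varphi_e^+-c_e)\le0,
\]
since their total inflow is at most $\alpha_{k-1}=c_{e_k}+c_{f_k}$. Both queues
start empty, so they stay empty, a contradiction.\qed
\end{proof}

It remains to insert the capacities chosen in \cite{MLS}.

\begin{theorem}[Macko, Larson and Steskal]\label{thm:main}
For every $\varepsilon>0$ and $n\ge3$, the $\alpha$'s can be chosen so that
\[
  \SC^*(A_n)>(1-\varepsilon)(n-1)\,\SC^*(B_n).
\]
One may take $\alpha_k=1+\delta^{j+k}$ with any $j\ge1$ and any $\delta\in(0,1)$
such that $\delta\le\varepsilon/2$.
\end{theorem}

\begin{proof}
Since $1<\alpha_i\le1+\delta$ for all $i$, the $k$-th term of $L/T$ is
\[
  \frac{\alpha_{k-1}}{\alpha_0}\cdot
  \frac{\alpha_{k-1}-\alpha_k}{\alpha_{k-1}-\alpha_{n-1}}
  >\frac1{1+\delta}\cdot\frac{\alpha_{k-1}-\alpha_k}{\alpha_{k-1}-1}
  =\frac{1-\delta}{1+\delta}>1-2\delta .
\]
Thus $L>(1-2\delta)(n-1)T$, and Lemmas \ref{lem:A} and \ref{lem:B} give the
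claim.\qed
\end{proof}

\begin{corollary}[Lower bound]
For $n\ge3$, the supremum of Braess's ratio over the instances with $n$ nodes is
at least $n-1$, even if only series-parallel networks are allowed.
\end{corollary}

The two lemmas hold for arbitrary decreasing $\alpha$'s, whether or not some queue
empties. So the paradox itself needs no tuning of the capacities.

\begin{corollary}[The paradox in the whole family]
For $n\ge3$, $T>0$ and any $\alpha_0>\dots>\alpha_{n-1}>0$, the instance $A_n$
admits Braess's paradox.
\end{corollary}

\begin{proof}
As $T_k>T_1$ for $k\ge2$, we have
$L>(\alpha_0-\alpha_{n-1})\,T_1/\alpha_0=T$.\qed
\end{proof}

Multiplying all $\alpha$'s by a constant does not change $L$. The inequality of
Theorem~\ref{thm:main} therefore also holds with integer capacities: take
$\alpha_k=N^n+N^{n-1-k}$ for an integer $N\ge\max\{2,2/\varepsilon\}$.

\section{Latency of Late Particles}
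\label{sec:late}

The proof of Lemma~\ref{lem:A} finds one starting time with a large latency,
which is all that the theorem requires. With one more observation, the same count
applies to all later starting times.

\begin{lemma}\label{lem:late}
Let $n\ge2$. In every Nash flow of $A_n$ we have $\ell(\theta)-\theta\ge L$
whenever $\ell(\theta)\ge T_{n-1}$, and in particular for all $\theta\ge T_{n-1}$.
\end{lemma}

\begin{proof}
Write $e=e_{n-1}$ and $f=f_{n-1}$. It suffices to show that $f$ delivers flow at
rate at most $\alpha_{n-2}-\alpha_{n-1}$, for then \eqref{eq:count} holds for every
$y=\ell(\theta)\ge T_{n-1}$.

The link $f$ has no queue, since its inflow never exceeds its capacity. So $e$
receives flow only when $q_e\le T$, and $f$ only when $q_e\ge T$. By
\eqref{eq:queue}, $q_e$ decreases wherever it exceeds $T$, and hence it never
exceeds $T$. Thus, when $f$ receives flow, $q_e$ is at its maximum $T$. At almost
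all such times $q_e'=0$, and \eqref{eq:queue} gives $\varphi_e^+=\alpha_{n-1}$.
This leaves an inflow of at most $\alpha_{n-2}-\alpha_{n-1}$ for $f$, whose
outflow is its inflow delayed by $T$.\qed
\end{proof}

For $\alpha_k=1+\delta^{j+k}$ with $j\ge1$ and $0<\delta\le1/2$, we have
\[
  T_{n-1}=\frac{(1+\delta^{j+n-2})\,T}{(1-\delta)\,\delta^{j+n-2}}
  <\frac{4T}{\delta^{j+n-2}}\le\frac{T}{\delta^{j+n}} .
\]
So every particle that starts after time $T/\delta^{j+n}$ has latency greater than
$(1-2\delta)(n-1)T$. This is \cite[Lemma~1]{MLS}, with $1-2\delta$ in place of
$1-2n\delta$.

\section{Conclusion}

The lower bound $n-1$ on Braess's ratio follows from counting the flow that the
links into the sink fail to deliver while they are idle. The count uses only upper
bounds on the travel times of competing routes, so it may be useful in networks
whose equilibria are hard to describe. Can it give a ratio above $n-1$ on some
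other network with $n$ nodes? Is $n-1$ the true bound for series-parallel networks?

\begin{thebibliography}{99}

\bibitem{Braess}
D.~Braess. \"Uber ein Paradoxon aus der Verkehrsplanung.
\emph{Unternehmensforschung}, 12:258--268, 1968.

\bibitem{CDW}
X.~Chen, X.~Deng, and C.~Wang. Network topology that excludes Braess's paradox and
maintains monotonicity in flows over time. arXiv:2609.32738, 2026.

\bibitem{CCL}
R.~Cominetti, J.~Correa, and O.~Larr\'e. Dynamic equilibria in fluid queueing
networks. \emph{Operations Research}, 63(1):21--34, 2015.

\bibitem{CCO}
R.~Cominetti, J.~Correa, and N.~Olver. Long-term behavior of dynamic equilibria in
fluid queuing networks. \emph{Operations Research}, 70(1):516--526, 2022.

\bibitem{FF}
L.~R. Ford and D.~R. Fulkerson. Constructing maximal dynamic flows from static
flows. \emph{Operations Research}, 6:419--433, 1958.

\bibitem{KS}
R.~Koch and M.~Skutella. Nash equilibria and the price of anarchy for flows over
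time. \emph{Theory of Computing Systems}, 49(1):71--97, 2011.

\bibitem{MLS}
M.~Macko, K.~Larson, and \v{L}.~Steskal. Braess's paradox for flows over time.
\emph{Theory of Computing Systems}, 53(1):86--106, 2013. Statement numbers refer
to arXiv:1007.4864, 2010.

\bibitem{Milchtaich}
I.~Milchtaich. Network topology and the efficiency of equilibrium.
\emph{Games and Economic Behavior}, 57:321--346, 2006.

\bibitem{Roughgarden}
T.~Roughgarden. On the severity of Braess's paradox: Designing networks for selfish
users is hard. \emph{Journal of Computer and System Sciences}, 72:922--953, 2006.

\bibitem{SST}
M.~Scarsini, M.~Schr\"oder, and T.~Tomala. Dynamic atomic congestion games with
seasonal flows. \emph{Operations Research}, 66(2):327--339, 2018.
arXiv:1606.05691.

\bibitem{Vickrey}
W.~S. Vickrey. Congestion theory and transport investment.
\emph{American Economic Review}, 59:251--260, 1969.

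\end{thebibliography}

\end{document}
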